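\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\X}{\mathbb X}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\V}{\mathbb V}
\newcommand{\LL}{\mathbb L_0}
\newcommand{\A}{\mathbb A}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{Counting Knight--Walras Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when Knight--Walras equilibrium determines the allocation. There are $S<\infty$ states and at least two agents with strongly concave utilities that satisfy an Inada condition. We attach an integer $\delta$ to the set of priors. With smooth utilities and for almost all endowments, the set of market--clearing equilibrium allocations is empty or has dimension exactly $\delta$. It is generically finite if and only if the priors admit a complete sufficient statistic. If $\delta$ is at least the number of agents, then in generic smooth economies an open and dense subset of these allocations is Pareto dominated by other equilibria. When no equilibrium clears markets, the equilibrium allocations generically have dimension $S-1$. Our method also shows that two traders suffice for the Geanakoplos--Mas-Colell theorem on nominal assets.
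\end{abstract}

\medskip
{\footnotesize\noindent{\it Key words and phrases:} Knightian Uncertainty, Sublinear Prices, Real Indeterminacy, Complete Sufficient Statistics\\
{\it JEL subject classification:} D51, D52, D81}

\newpage

\section{Introduction}

An equilibrium concept makes sharp predictions only if it admits few allocations. For Arrow--Debreu equilibrium, Debreu (1970) shows that almost every smooth exchange economy has finitely many. Beissner and Riedel (2016, 2019) price a net trade by its largest expected value over a set of priors $\PP$, and call the resulting concept Knight--Walras equilibrium. We ask for which sets of priors Debreu's theorem survives, and how large the set of equilibrium allocations is when it fails. We work with $S$ states, $I\ge2$ agents, and strongly concave utilities with an Inada condition.

Knight--Walras equilibrium allows goods to be discarded, and we first show that this matters. Whenever there is more than one prior, there is an open set of endowments for which no equilibrium clears markets. In such economies the discarded bundle can have any composition, and the equilibrium allocations generically have dimension $S-1$.

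Our main result concerns the equilibria that do clear markets. Let $\V$ be the linear span of the priors, and put
$$\delta=\dim\V-\dim\{h\in\R^S: h\V\subset\V\},$$
where products are taken state by state. For almost all endowments, the clearing allocations have dimension at most $\delta$. With smooth utilities, they have dimension exactly $\delta$ whenever they exist. This number depends neither on preferences nor on the number of agents. It vanishes if and only if $\PP$, viewed as a statistical model, has a complete sufficient statistic.

The condition is fragile. Suppose that each agent faces an independent accident risk, and that the accident probabilities are known up to a common additive constant. If the probabilities are equal, then $\delta=0$. If they differ, however slightly, then $\delta=I$.

We next compare the equilibria of one economy. For generic smooth utilities and endowments, the utility vectors of the clearing equilibria, if there are any, form a set of dimension $\min\{I,\delta\}$. When $\delta\ge I$, all clearing allocations outside a nowhere dense subset are Pareto dominated by other clearing equilibria.

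Beissner and Riedel observe that Knight--Walras prices can be indeterminate. Generic determinacy with ambiguity--averse agents and linear prices is proved by Rigotti and Shannon (2012). In Rigotti and Shannon (2005) and Ma (2018), indeterminacy comes from incomplete preferences. The closest results to ours are those of Balasko and Cass (1989) and Geanakoplos and Mas-Colell (1989) on nominal assets, where state--by--state rescaling also moves the space of feasible trades. The correction for payoff matrices that split into independent blocks goes back to that literature; see also Werner (1990). The theorem of Geanakoplos and Mas-Colell assumes more traders than assets, so that the trades span the asset space. We replace this spanning argument by a lemma which says that one trade and one vector of marginal utilities identify the space locally. As a by--product, we obtain their conclusion with two traders and any number of assets.

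Section 2 describes the economy and defines $\delta$. Section 3 treats disposal. Section 4 counts the clearing equilibria, and Section 5 ranks them. Section 6 turns to nominal assets, and Section 7 concludes. The longer proofs are in the Appendix.

\section{Knightian Economies}

\subsection{Equilibria and First--Order Conditions}

The state space $\Omega$ has $S\ge2$ elements. Let $\X=\R^\Omega$ and let $\Delta$ be its unit simplex. We write $xy$ and $x/y$ for statewise products and quotients, and $x\cdot y$ for the scalar product. The set of priors $\PP\subset\Delta\cap\X_{++}$ is nonempty, convex, and compact, and $\EE x=\max_{P\in\PP}P\cdot x$. There are $I\ge 2$ agents with endowments $e=(e^i)\in\X_{++}^I$. The following assumption holds throughout, except in Section 6.

\begin{as}\label{A}
Each utility function $U^i:\X_+\to\R$ is continuous, concave, and strictly increasing. It is strongly concave on every compact box in $\X_{++}$, and it has no supergradient at any boundary point of $\X_+$.
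\end{as}

We call utilities \emph{smooth} if they are $C^\infty$ on $\X_{++}$. We call an allocation $c$ smooth if each $U^i$ is $C^\infty$ near $c^i$. Assumption \ref{A} covers expected utility, multiple prior utility, and smooth ambiguity preferences with priors in $\PP$, provided that the Bernoulli utility satisfies $u'>0>u''$ and $u'(0+)=\infty$, and that the concave ambiguity index has a positive derivative.

\begin{defi}[Beissner and Riedel]
A pair $(\psi,c)\in\X_+\times\X_+^I$ is a \emph{Knight--Walras equilibrium} if $\sum_i(c^i-e^i)\le0$ and each $c^i$ maximizes $U^i$ on $\{x\in\X_+:\EE\psi(x-e^i)\le0\}$.
\end{defi}

We call an equilibrium \emph{clearing} if $\sum_i(c^i-e^i)=0$. Let $\cW(e)$ be the set of equilibrium allocations and $\cC(e)$ the set of clearing ones. The dimension of a set is its Hausdorff dimension, and ``almost all'' refers to Lebesgue measure.

Let $\K$ be the closed convex cone generated by $\PP$, and $\K^\circ=\{x:\EE x\le0\}$ its polar. Put
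$$\V=\operatorname{span}\PP,\qquad k=\dim\V,\qquad \LL=\V^\perp .$$
Thus $\LL$ consists of the plans with mean zero under every prior. We write $n^i=\psi(c^i-e^i)$ for the value of agent $i$'s net trade.

\begin{lem}\label{foc}
\begin{enumerate}
\item An agent has an optimal plan if and only if $\psi\gg0$. The optimum is then unique and strictly positive. A plan $c^i$ is optimal if and only if there is $p^i$ with
\begin{equation}\label{kt}
p^i\in\K,\qquad n^i\in\K^\circ,\qquad p^i\cdot n^i=0,\qquad \psi p^i\in\partial U^i(c^i).
\end{equation}
\item Let $0\ll\psi_m\to\psi\ne0$, let $e^i_m\to e^i\gg0$, and let $\PP_m\to\PP$ in the Hausdorff metric. If $\psi\gg0$, the optimal plans converge to the optimal plan of the limit problem. Otherwise their norms tend to infinity.
\item A pair $(\psi,c)$ with $\psi\gg0$ is a clearing equilibrium if and only if $\sum_in^i=0$ and, for every $i$, we have $n^i\in\LL$ and $\psi p^i\in\partial U^i(c^i)$ for some $p^i\in\K$.
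\end{enumerate}
\end{lem}

\begin{proof}
1. If a state price vanishes, strict monotonicity rules out an optimum. If $\psi\gg0$, the budget set is compact. The convex set $e^i+\K^\circ/\psi$ meets $\X_{++}$, so a point of it is optimal if and only if some supergradient is normal to the set there (Rockafellar, 1970, Theorem 27.4). This is \eqref{kt}. By Assumption \ref{A}, optima are interior and hence unique.

2. Let $x$ be affordable in the limit and let $0<t<1$. Then $\EE\psi(tx-e^i)\le(1-t)\EE(-\psi e^i)<0$, so $tx$ is affordable for large $m$. It follows that every cluster point of the optimal plans is optimal in the limit. If $\psi\gg0$, the plans are bounded and therefore converge. Otherwise there is no cluster point, by part 1.

3. If $\sum_in^i=0$ and $P\cdot n^i\le0$ for all $i$ and all $P\in\PP$, then all these inequalities are equalities.\footnote{This observation is in the proof of Theorem 2 of Beissner and Riedel (2016). All our comments on specific statements of theirs refer to the 2016 version.} Now apply part 1.
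\end{proof}

In the spirit of Balasko (1975), we treat endowments as a function of prices and trades. Let $Q_j=[1/j,j]^\Omega$ for $j\ge 2$. By strong concavity, the inverse $f^i=(\partial U^i)^{-1}$ is single--valued, and it is Lipschitz on each compact set $\partial U^i(Q_j)$. A triple $x=(\psi,p,n)$ therefore determines an allocation and an endowment through
$$\bc^i(x)=f^i(\psi p^i),\qquad \be^i(x)=f^i(\psi p^i)-n^i/\psi .$$
Both maps are Lipschitz on each of the compact sets
$$T_j=\{(\psi,p,n):\ \psi\in Q_j,\ |n|\le j,\ \psi p^i\in\partial U^i(Q_j)\text{ for all }i\}.$$
We will use the following consequence of Eilenberg's inequality (Federer, 1969, 2.10.25).

\medskip\noindent
(E) \emph{Almost every fiber of a Lipschitz map from a compact subset of $\R^{N+r}$ to $\R^N$ has finite $r$--dimensional Hausdorff measure. For $r=0$, almost every fiber is finite.}

\subsection{The Degree of a Set of Priors}

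By Lemma \ref{foc}, the net trades of a clearing equilibrium lie in the subspace $\LL/\psi$. The changes of $\psi$ that preserve this subspace are described by
$$\A=\{h\in\X:h\V\subset\V\}=\{h\in\X:h\LL\subset\LL\}.$$
This is an algebra that contains the constants. It therefore consists of the functions that are measurable with respect to some partition $\Pi$ of $\Omega$.\footnote{In statistical terms, $\A$ is the algebra of uniformly minimum variance unbiased estimators studied by Bahadur (1957). The cells of $\Pi$ are the connected components of the matroid of $\V$.} Let $\kappa=\dim\A$ be the number of its cells.

\begin{defi}
The \emph{degree} of $\PP$ is $\delta=k-\kappa$.
\end{defi}

Since $\V=\bigoplus_{F\in\Pi}1_F\V$, we have
\begin{equation}\label{sum}
\delta=\sum_{F\in\Pi}\big(\dim 1_F\V-1\big)=\sum_{F\in\Pi}\dim\{P(\cdot\mid F):P\in\PP\}.
\end{equation}
The degree thus counts the uncertainty that remains within the cells of $\Pi$.

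\begin{ex}\label{exdeg}
\begin{enumerate}
\item A single prior has $k=\kappa=1$. A set with nonempty interior in $\Delta$ has $k=\kappa=S$. In both cases $\delta=0$.
\item Let $\PP$ be the segment between two distinct priors. By \eqref{sum}, $\delta=0$ if their likelihood ratio takes two values, and $\delta=1$ otherwise.
\item Let $\Omega=\{0,1\}^I$, where the coordinate $X_i$ indicates an accident of agent $i$. Under $P_\tau$, accidents are independent with probabilities $\tau+r_i\in(0,1)$. The $r_i$ are known, $\tau$ ranges over a nondegenerate compact interval, and $\PP$ is the convex hull of the $P_\tau$. The functions $\tau\mapsto P_\tau(\omega)$ span the polynomials of degree at most $I$, so $k=I+1$.

If all $r_i$ are equal, $\V$ is the algebra of functions of $\sum_iX_i$. Then $\A=\V$ and $\delta=0$.

Now let $r_i\ne r_j$. Fixing the outcomes of all other agents gives an event $F$ with four states, whose probabilities span a space of polynomials of dimension three. The elements of $\LL$ supported in $F$ therefore form a line. It is spanned by $(X_i-X_j-r_i+r_j)1_F$, which vanishes nowhere on $F$. Every $h\in\A$ preserves this line and so is constant on $F$. If the $r_i$ are not all equal, every $i$ has such a partner $j$, and $h$ is constant. Hence $\kappa=1$ and $\delta=I$.
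\end{enumerate}
\end{ex}

\section{Equilibria with Disposal}

Beissner and Riedel prove that equilibria exist. We show that one can also prescribe the composition of the discarded bundle. The proof spends the surplus left by sublinear prices on that bundle, much as tax revenue is returned to the market in Shoven and Whalley (1973).

\begin{thm}\label{disposal}
\begin{enumerate}
\item For every $e$ and every $d\in\Delta$, there is an equilibrium with $\sum_i(e^i-c^i)=td$ for some $t\ge0$.
\item If $\cC(e)=\emptyset$, then $\dim\cW(e)\ge S-1$.
\item For almost all $e$, we have $\dim\cW(e)\le S-1$.
\end{enumerate}
\end{thm}

\begin{proof}
1. Fix $P_0\in\PP$. For $q\gg0$, let $z(q)$ be aggregate excess demand at $\psi=q/P_0$. The budget constraints give $t(q):=-q\cdot z(q)/(q\cdot d)\ge0$. The function $z(q)+t(q)d$ is homogeneous of degree zero, is bounded below, and satisfies Walras' law. By Lemma \ref{foc}.2, it is continuous and its largest coordinate tends to infinity as $q$ approaches a nonzero boundary point. Every function with these properties has a zero (Mas-Colell, Whinston, and Green, 1995, Proposition 17.C.1).

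2. Send an equilibrium allocation to its discarded bundle, normalized to lie in $\Delta$. This map is locally Lipschitz, and it is onto by part 1.

3. By \eqref{kt}, $p^i$ and $n^i$ are the metric projections of $y^i=p^i+n^i$ onto $\K$ and $\K^\circ$. So $(\psi,p,n)$ is a Lipschitz function of $(\psi,y)\in\Delta\times\X^I$, a set of dimension $IS+S-1$. The preimage of each $T_j$ is compact. Apply (E) to $\be$ on these preimages, and map the fibers forward by $\bc$.
\end{proof}

Both clearing and its failure occur on open sets of endowments.

\begin{pro}\label{regimes}
\begin{enumerate}
\item Let utilities be smooth. Every strictly positive Pareto optimal allocation has a neighborhood of endowments on which $\cC(e)=\cW(e)\neq\emptyset$.
\item If $k\ge2$, then $\cC(e)=\emptyset$ on a nonempty open set of endowments.
\item Let $k\ge2$ and $P_0\in\PP$. Keep utilities fixed and price with $\PP_\epsilon=(1-\epsilon)P_0+\epsilon\PP$. As $\epsilon\downarrow0$, every cluster point of equilibrium allocations is an Arrow--Debreu allocation. For almost all $e$, no equilibrium is clearing once $\epsilon>0$ is small enough.
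\end{enumerate}
\end{pro}

\begin{proof}
1. Let $e_m\to e$, where $e\gg0$ is Pareto optimal, and let $(\psi_m,c_m)$ be equilibria for $e_m$. We show that they are clearing for large $m$. A cluster point $c$ of $(c_m)$ is feasible and satisfies $U^i(c^i)\ge U^i(e^i)$. If $c\ne e$, then $(c+e)/2$ would Pareto dominate $e$. Hence $c_m\to e$.

Write $p^i_m$ as a positive multiple of $P^i_m\in\PP$. The gradients at $e$ are proportional, so $p^i_m/p^1_m$ tends to a positive constant and $P^i_m-P^1_m\to0$. Choose $P_0$ in the relative interior of $\PP$, and $\eta>0$ with $P\gg\eta P_0$ for all $P\in\PP$. For large $m$, the vector $P_0+(P^i_m-P^1_m)/\eta$ is a prior in $\PP$. Agent $i$'s budget constraint under this prior, together with $P^i_m\cdot n^i_m=0$, gives
$$(P^1_m-\eta P_0)\cdot n^i_m\ge0 .$$
Sum over $i$. As $P^1_m-\eta P_0\gg0$ and $\sum_in^i_m\le0$, we obtain $\sum_in^i_m=0$.

2. Take distinct priors $P,P'$ and the largest $t$ with $w=P-tP'\ge0$. Then $0\ne w\in\V$, and $w$ vanishes in some state $s$. Let $e^*=(1_{\{s\}},1,\dots,1)$. It suffices to rule out clearing equilibria $(\psi_m,c_m)$, with $\psi_m\in\Delta$, for strictly positive endowments $e_m\to e^*$.

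Pass to a limit $(\psi,c)$. Lemma \ref{foc}.2 for agent 2 gives $\psi\gg0$, and Lemma \ref{foc}.3 gives $\psi(c^1-1_{\{s\}})\in\LL$. Taking scalar products with $w$ and $P$ shows that $c^1$ is a nonzero boundary point of $\X_+$. Concavity yields $\psi_mp^1_m\cdot c^1_m\le U^1(c^1_m)-U^1(0)$. Since the priors are uniformly positive, $(p^1_m)$ is bounded. A cluster point of $\psi_mp^1_m$ is then a supergradient at $c^1$, contrary to Assumption \ref{A}.

3. By Lemma \ref{foc}.2, a limit of equilibria with prices in $\Delta$ is an equilibrium for $\{P_0\}$. With a single prior, \eqref{kt} gives $P_0\cdot\sum_in^i=0$, so the limit is clearing and is an Arrow--Debreu equilibrium.

All $\PP_\epsilon$ with $\epsilon>0$ span $\V$. If clearing equilibria exist along a sequence $\epsilon\downarrow0$, we thus have $e=\be(\psi,p,n)$ with $\psi\in\Delta$, $p^i\in\R P_0$, $n^i\in\LL$, and $\sum_in^i=0$. These triples form a set of dimension
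$$(S-1)+I+(I-1)(S-k)=IS-(I-1)(k-1)<IS,$$
so their image under $\be$ is a null set.
\end{proof}

\begin{ex}
Consider Example 3 of Beissner and Riedel (2016). There are two states, and the probability of the first ranges over $[\frac12-\epsilon,\frac12+\epsilon]$ with $0<\epsilon<\frac12$. The endowments are $(\frac13,\frac23)$ and $(\frac23,\frac13)$. We take $U^i(c)=\min_{P\in\PP}P\cdot\sqrt c$.

Here $\LL=\{0\}$, so the only candidate for a clearing allocation is $e$. Put $r=(1+2\epsilon)/(1-2\epsilon)$. The marginal rates of substitution at $e$ are $r\sqrt2$ and $1/(r\sqrt2)$, whereas the slopes of two vectors in $\psi\K$ differ by a factor of at most $r^2$. Hence $\cC(e)=\emptyset$. On the other hand, \eqref{kt} holds at $\psi=1$ when both agents consume the constant $\frac12-\frac\epsilon3$. This is an equilibrium with full insurance, and $2\epsilon/3$ is discarded in each state.

The proof of Corollary 1 in that paper infers clearing from local non--satiation. The example shows that this step fails. The no--trade conclusion drawn there for small uncertainty is valid for clearing equilibria, but these need not exist.
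\end{ex}

\section{(In--)Determinacy of Clearing Equilibria}

We now state the main result.

\begin{thm}\label{main}
For almost all endowments $e$, the following statements hold.
\begin{enumerate}
\item We have $\dim\cC(e)\le\delta$. If $\delta=0$, then $\cC(e)$ is finite.
\item Every neighborhood of a smooth allocation in $\cC(e)$ contains a $\delta$--dimensional smooth manifold of allocations in $\cC(e)$.
\end{enumerate}
In particular, if utilities are smooth, then $\cC(e)$ is empty or has dimension $\delta$ near each of its points.
\end{thm}

The proof is in the Appendix and rests on the following count. There are $S$ state prices, but the values of net trades lie in $\LL$, so clearing imposes only $S-k$ equations. This leaves $k$ degrees of freedom. Of these, $\kappa$ do not move the space $\LL/\psi$ and have no real effect.

We must show that all the others do have a real effect. A relative price change $h$ leaves an agent's plan unchanged to first order only if it belongs to
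$$\A(p,n)=\{h\in\X:\ hp\in\V,\ hn\in\LL\}=(n\V+p\LL)^\perp ,$$
evaluated at that agent's pair $(p^i,n^i)$. This space contains $\A$. The next lemma shows that a single generic agent already rules out everything else.\footnote{The space $n\V+p\LL$ is tangent to the set of statewise products of $\V$ and $\LL$. Bernstein (2022) determines the dimension of such products for general pairs of subspaces by tropical methods. For orthogonal complements we give a direct proof, which adapts the classical argument that Gauss maps have linear fibers.}

\begin{lem}\label{key}
Let $\V$ and $\LL$ be any orthogonal complements in $\X$. There is an open set $O\subset\V\times\LL$ with null complement on which $\A(p,n)=\A$, or equivalently $n\V+p\LL=\A^\perp$.
\end{lem}

\begin{proof}
Let $O$ be the set of $(p,n)$ for which the linear map $(v,l)\mapsto nv+pl$ on $\V\times\LL$ has maximal rank. Its complement is a proper algebraic subset. On $O$, the subspace $\A(p,n)$ varies continuously.

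Fix $(p,n)\in O$ and $g,h\in\A(p,n)$. We claim that $gh\in\A(p,n)$. Given $(v,l)\in\V\times\LL$, choose $h_t\in\A(p+tv,n+tl)$ with $h_t\to h$ as $t\to0$. Since $gp\in\V$ and $gn\in\LL$,
$$0=h_t\cdot\big[(n+tl)gp-(p+tv)gn\big]=t\,(gh_t)\cdot(pl-nv).$$
Divide by $t$ and let $t\to0$. Then $gh$ is orthogonal to $pl-nv$ for all $v$ and $l$, which proves the claim.

Thus $\A(p,n)$ is an algebra containing the constants. There are finitely many such algebras, one for each partition of $\Omega$. By continuity, $\A(p,n)$ is locally constant on $O$. So every $h\in\A(p,n)$ satisfies $hp'\in\V$ for all $p'\in\V$ near $p$, and then for all $p'\in\V$ by linearity.
\end{proof}

We can now say when Debreu's theorem survives. A partition $\mathcal F$ of $\Omega$ is \emph{sufficient} for $\PP$ if, for every cell $F$, the conditional probability $P(\cdot\mid F)$ is the same for all $P\in\PP$. It is \emph{complete} if zero is the only $\mathcal F$--measurable element of $\LL$.

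\begin{thm}\label{stat}
If utilities are smooth, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\cC(e)$ is finite for almost all $e$.
\item[(b)] $\delta=0$.
\item[(c)] $\PP$ admits a complete sufficient partition.
\end{enumerate}
Without smoothness, (b) and (c) remain equivalent and imply (a).
\end{thm}

\begin{proof}
Theorem \ref{main}.1 shows that (b) implies (a). For the converse, note that strictly positive Pareto optima exist: take any Arrow--Debreu allocation. By Proposition \ref{regimes}.1, $\cC(e)$ is nonempty on an open set. By Theorem \ref{main}, it has dimension $\delta$ almost everywhere on that set.

The equivalence of (b) and (c) is the finite case of results by Lehmann and Scheff\'e (1950) and Bahadur (1957), and we include the short argument. A partition $\mathcal F$ is sufficient, with conditional probabilities $Q_F$, if and only if $\V\subset\operatorname{span}\{Q_F:F\in\mathcal F\}$. It is then complete if and only if the vectors $(P(F))_F$ span $\R^{\mathcal F}$, that is, if and only if this inclusion is an equality. In that case $\mathcal F$ has $k$ cells and each $1_F$ lies in $\A$, so $\delta=0$. Conversely, if $\delta=0$, then \eqref{sum} shows that equality holds for $\mathcal F=\Pi$.
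\end{proof}

Once disposal is admitted, only pure risk is generically determinate.

\begin{cor}
$\cW(e)$ is finite for almost all $e$ if and only if $\PP$ is a singleton.
\end{cor}

\begin{proof}
With one prior, all equilibria are clearing and $\delta=0$. With more than one, combine Proposition \ref{regimes}.2 and Theorem \ref{disposal}.2.
\end{proof}

\section{Pareto Ranking of Equilibria}

Beissner and Riedel show that equilibrium allocations are uncertainty--neutral efficient. That criterion holds the state price $\psi$ fixed, so it does not compare equilibria with different state prices. We make this comparison now.

As is usual in the study of constrained inefficiency (Geanakoplos and Polemarchakis, 1986; Citanna, Kajii, and Villanacci, 1998), we perturb utilities as well as endowments. It is enough to perturb one agent. Number the states, and for strictly positive parameters $\theta=\big(a,(b_{st})_{s\le t}\big)$ replace $U^1$ by
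$$U^1_\theta(c)=U^1(c)+a\cdot c+\sum_{s\le t}b_{st}\sqrt{c_s+c_t}\,.$$
This preserves Assumption \ref{A} and smoothness, and $\theta$ may be arbitrarily small. Write $\cC(\theta,e)$ for the clearing allocations of the perturbed economy.

\begin{thm}\label{pareto}
Let utilities be smooth. For almost all $(\theta,e)$ with $\cC(\theta,e)\ne\emptyset$, the utility vectors of the allocations in $\cC(\theta,e)$ form a set of dimension $\min\{I,\delta\}$. If $\delta\ge I$, then for every $c$ in a relatively open and dense subset of $\cC(\theta,e)$, all agents strictly prefer some other allocation in $\cC(\theta,e)$ to $c$.
\end{thm}

The proof is in the Appendix. By Proposition \ref{regimes}.1, the set $\cC(\theta,e)$ is nonempty on an open set of endowments for every $\theta$. The condition $\delta\ge I$ holds in the insurance economy of Example \ref{exdeg}.3 as soon as two agents have different accident probabilities.

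\section{Nominal Assets with Two Traders}

Lemma \ref{key} also applies to the classical model of incomplete markets. There are $D\ge1$ goods at date 0 and in each of the $S$ states at date 1. Agents consume in the open positive orthant. Their utilities are $C^\infty$, with strictly positive gradients and negative definite Hessians. At date 0 they trade assets in zero net supply. The nominal payoffs are linearly independent, and their span is an arbitrary subspace of $\X$, which we again call $\LL$. An equilibrium consists of spot prices, asset prices, and optimal plans that clear all markets. Define $\V=\LL^\perp$, $k$, $\A$, and $\kappa$ as before.

\begin{pro}\label{nominal}
In this model, let $I\ge2$. For almost all endowments, the set of equilibrium allocations has dimension $S-\kappa$ near each of its points.
\end{pro}

If the payoff matrix is in general position and $0<\dim\LL<S$, then $\kappa=1$. We obtain the degree $S-1$ of Geanakoplos and Mas-Colell (1989) without their assumption $I>\dim\LL$. The proof is in the Appendix.

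\section{Conclusion}

In smooth economies, the generic dimension of the clearing Knight--Walras allocations, when there are any, can be read off the linear span of the priors. Shrinking the set of priors towards one of its members does not change it. What matters for determinacy is whether a complete sufficient statistic carries all the uncertainty.

Two cases remain open. When clearing and non--clearing equilibria coexist, we determine the dimension of $\cC(e)$ in generic smooth economies, but only place that of $\cW(e)$ between $\delta$ and $S-1$. Near allocations where a utility function has a kink, we prove only the upper bound $\delta$.

\appendix

\section{Proofs}

The cone $\K$ need not have a smooth boundary. The following lemma lets us avoid that boundary.

\begin{lem}\label{slice}
Let $M$ be open in $\R^{N+r}$, let $\pi:M\to\R^N$ be $C^\infty$, and let $G\subset M$ be open with null complement in $M$.
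\begin{enumerate}
\item Almost every $y$ is a regular value for which $G\cap\pi^{-1}(y)$ is dense in $\pi^{-1}(y)$.
\item Let $\Gamma:\R^{N+r}\to\R$ be Lipschitz, with $\Gamma(x+tv)=\Gamma(x)-t$ for a fixed vector $v$ and all $x,t$. For almost every $y$, the set $G\cap\{\Gamma<0\}\cap\pi^{-1}(y)$ is dense in $\{\Gamma\le0\}\cap\pi^{-1}(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Sard's theorem, almost every value is regular. Cover the regular points by countably many charts $Y\times Y'$ in which $\pi$ is the projection onto $Y$. Fubini's theorem in these charts gives part 1.

For part 2, it remains to show that only a null set of regular values $y$ has a point $x\in\pi^{-1}(y)$ at which $\Gamma(x)=0$ is a local minimum along the fiber. For each chart and each closed ball $B\subset Y'$ with rational center and radius, put $m_B(y)=\min_{y'\in B}\Gamma(y,y')$. This function is locally Lipschitz, so it has derivative zero at almost every point of $\{m_B=0\}$.

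Given such a point $x=(y,y')$, choose $B$ with $y'$ in its interior and $m_B(y)=0$. For small $t>0$ we have $m_B(\pi(x+tv))\le-t$, while $|\pi(x+tv)-y|=O(t)$. So $m_B$ does not have derivative zero at $y$, and $y$ lies in one of countably many null sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let
$$\M=\X_{++}\times\V^I\times\Big\{n\in\LL^I:\sum_in^i=0\Big\}.$$
This is an open subset of a vector space of dimension $S+Ik+(I-1)(S-k)=IS+k$. By Lemma \ref{foc}.3,
\begin{equation}\label{param}
\cC(e)=\{\bc(x):\ x\in\M,\ \be(x)=e,\ p^i\in\K\text{ for all }i\}.
\end{equation}

\begin{enumerate}
\item \emph{Upper bound.} If $a\in\A$ is strictly positive, then $1/a\in\A$. The map $(\psi,p^i,n^i)\mapsto(a\psi,p^i/a,an^i)$ therefore preserves $\M$, $\bc$, and $\be$. Choose one state in each cell of $\Pi$, and let $\M_0\subset\M$ be the set on which $\psi=1$ in these states. It has dimension $IS+\delta$, and
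$$\cC(e)\subset\bigcup_j\bc\big(\M_0\cap T_j\cap\be^{-1}(e)\big).$$
By (E), for almost all $e$, each set in this union has finite $\delta$--dimensional Hausdorff measure.

For fixed $e$, Lemma \ref{foc}.2 shows that the equilibria with $\psi\in\Delta$ form a compact subset of $\X_{++}\times\X^I_{++}$. A single $j$ therefore suffices in the union. In particular, $\cC(e)$ is finite if $\delta=0$.

\item \emph{The cone constraint.} Fix $P_0$ in the relative interior of $\PP$. Then $P_0$ is interior to $\K$ in $\V$, and
$$\gamma(p)=\min\{t\in\R:p+tP_0\in\K\}$$
is finite and sublinear on $\V$, hence Lipschitz. Put $\Gamma(x)=\max_i\gamma(p^i)$. The constraints $p^i\in\K$ in \eqref{param} say that $\Gamma(x)\le0$. Adding $tP_0$ to every $p^i$ lowers $\Gamma$ by $t$.

\item \emph{Generic fibers.} On the open set where $U^i$ is $C^\infty$, its Hessian is negative definite, and $\nabla U^i$ is a diffeomorphism onto an open set. Hence the set $M\subset\M$ on which $\bc$ is defined and is a smooth allocation is open, and $\bc$ and $\be$ are $C^\infty$ on it.

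Let $G=\{x\in M:(p^1,n^1)\in O\}$, with $O$ from Lemma \ref{key}. Since $I\ge2$, the linear map $x\mapsto(p^1,n^1)$ is onto $\V\times\LL$, so $G$ has null complement in $M$. Apply Lemma \ref{slice} with $\pi=\be$. For almost all $e$, the fiber over $e$ in $M$ is empty or a $k$--dimensional manifold. Moreover, every smooth allocation in $\cC(e)$ is a limit of allocations $\bc(x)$ with $x\in G$, $\be(x)=e$, and $\Gamma(x)<0$.

\item \emph{Rank.} A tangent vector is annihilated by both $d\bc$ and $d\be$ if and only if it leaves all $\psi p^i$ and $n^i/\psi$ stationary. It then has the form $(h\psi,-hp^i,hn^i)$. Such a vector is tangent to $\M$ if and only if $h\in\bigcap_i\A(p^i,n^i)$. On $G$, this intersection equals $\A$. So on $G$, the restriction of $\bc$ to the fiber has constant rank $k-\kappa=\delta$. By the constant rank theorem, a suitable small neighborhood in the fiber of each point $x$ from step 3 is mapped onto a $\delta$--dimensional manifold. As $\Gamma<0$ near $x$, this manifold lies in $\cC(e)$.\qedhere
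\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{pareto}]
Put $\mu=\min\{I,\delta\}$. Utilities are locally Lipschitz on $\X_{++}$, so Theorem \ref{main}.1, applied for each $\theta$, gives the upper bound $\mu$. For the rest we may assume $\delta>0$.

Let $M$ be the open set of pairs $(\theta,x)$ with $x\in\M$ for which $\bc$ is defined in the perturbed economy. Let $\pi=(\theta,\be)$, and let $\Gamma$ be as above.

\begin{enumerate}
\item \emph{Linearization.} Consider a tangent vector with $\dot\theta=0$ and $\dot\be=0$, and write $\dot\psi=h\psi$. Let $H^i$ be the negative definite matrix with entries $\partial_s\partial_tU^i(c^i)/(\psi_s\psi_t)$, where $U^1$ now stands for $U^1_\theta$. Differentiating $n^i=\psi(c^i-e^i)$ and $\psi p^i=\nabla U^i(c^i)$ gives
\begin{equation}\label{lin}
\psi\dot c^i=\dot n^i-hn^i,\qquad \dot p^i+hp^i=H^i(\dot n^i-hn^i),
\end{equation}
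with $\dot p^i\in\V$ and $\dot n^i\in\LL$.

Let $A^i:\LL\to\LL$ be the inverse of the compression of $H^i$ to $\LL$. Define $B^i:\LL\to\V$ by $H^iA^il=l+B^il$. Taking the scalar product of the second equation in \eqref{lin} with $A^il$ yields
$$l\cdot\dot n^i=h\cdot\big[p^i(A^il)+n^i(B^il)+n^il\big]\qquad\text{for all }l\in\LL .$$
For given $h$, this determines $\dot n^i\in\LL$, and \eqref{lin} then determines a vector $\dot p^i$ that lies in $\V$. Since $\sum_in^i=0$, the remaining condition $\sum_i\dot n^i=0$ says that $h\perp J\LL$, where
$$Jl=\sum_i\big[p^i(A^il)+n^i(B^il)\big].$$

The change in utility is $\psi p^i\cdot\dot c^i=-h\cdot(p^in^i)$. Let $Z=\operatorname{span}\{p^in^i:1\le i\le I\}$. On a regular fiber of $\pi$, the utility map thus has rank $\dim(J\LL+Z)-\dim J\LL$. This is at least $\mu$ on the open set
$$G=\{(\theta,x)\in M:\ \dim(J\LL+Z)\ge S-k+\mu\}.$$
The next two steps show that $G$ has null complement.

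\item \emph{For almost all $(p,n)$, we have $\dim Z\ge\mu$.} By Lemma \ref{key}, almost every $l\in\LL$ satisfies $\dim l\V\ge(S-\kappa)-(S-k)=\delta$. Choose $n$ such that every $n^i$ has this property. We can then choose $p^1,\dots,p^\mu\in\V$ one after another so that the vectors $p^in^i$, $i\le\mu$, are linearly independent. Some minor is therefore a nonzero polynomial in $(p,n)$.

\item \emph{Varying the Hessian.} Since $\psi p^1=\nabla U^1_\theta(c^1)$, we may use $c^1$ instead of $a$ as a coordinate on $M$. Fix $(c^1,\psi,p,n)$ with $(p^1,n^1)\in O$ and $\dim Z\ge\mu$. This fixes $H^i$ for $i\ge2$. The Hessians of the functions $\sqrt{c_s+c_t}$, $s\le t$, form a basis of the symmetric matrices. So $H^1$ is an invertible affine function of $b$. By Fubini's theorem, it suffices to verify the inequality defining $G$ for almost all negative definite $H^1$.

Choose $Z_0\subset Z$ of dimension $\mu$, and let $\rho:\X\to\X/Z_0$ be the quotient map. By Lemma \ref{key}, the map $R(v,l)=\rho(n^1v+p^1l)$ on $\V\times\LL$ has rank at least $S-\kappa-\mu\ge S-k$. It is thus injective on some subspace of dimension $S-k$. After a small perturbation, this subspace is a graph $\{(Bl,l):l\in\LL\}$.

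The map $\rho J$ is an affine function of $(A^1,B^1)$. At $(A^1,B^1)=-t(\mathrm{id},B)$, it equals $l\mapsto-tR(Bl,l)$ plus a fixed map, and so is injective for large $t$. Hence $\rho J$ is injective for almost all $(A^1,B^1)$ with $A^1$ symmetric.

Relative to $\X=\LL\oplus\V$, the first block column of $H^1$ consists of $(A^1)^{-1}$ and $B^1(A^1)^{-1}$. So $A^1$, $B^1$, and the remaining diagonal block are smooth coordinates for $H^1$. Consequently $\rho J$ is injective for almost all $H^1$, and then $\dim(J\LL+Z_0)=S-k+\mu$.

\item \emph{Conclusion.} By Lemma \ref{slice}, for almost all $(\theta,e)$, the fiber of $\pi$ is regular, and its points in $G\cap\{\Gamma<0\}$ yield a dense subset of $\cC(\theta,e)$. Near such a point the whole fiber consists of clearing equilibria, and the utility map has rank at least $\mu$. This gives the lower bound on the dimension. If $\mu=I$, the utility map is open there, so a nearby clearing equilibrium is strictly better for everyone. Finally, being strictly dominated is an open property.\qedhere
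\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{nominal}]
Use good 1 as numeraire in every spot market. Let $\sigma$ collect the relative prices of the other goods, and let $y^i$ collect agent $i$'s net trades in them, with $\sum_iy^i=0$. Let $\psi\in\X_{++}$ be the money price of good 1 at date 1. Let $n^i\in\LL$ be the payoff of agent $i$'s portfolio, with $\sum_in^i=0$. Its cost at date 0 is $q\cdot n^i$ for a unique $q\in\LL$.

The first--order conditions say that the marginal utility of good 1 is some $\lambda^i>0$ at date 0 and $\lambda^i\psi(q+p^i)$ at date 1, with $p^i\in\V$. The other marginal utilities follow from $\sigma$. Inverting the gradient gives the allocation $\bc$. The budget equations then give the net trades in good 1, which sum to zero, and hence the endowments $\be$. Both maps are $C^\infty$ on an open set of tuples $(\sigma,y,\psi,q,\lambda,p,n)$ of dimension
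$$I(D-1)(S+1)+S+(S-k)+I+Ik+(I-1)(S-k)=ID(S+1)+S .$$
The fiber of $\be$ over $e$ consists of the equilibria for $e$, and regular fibers have dimension $S$.

For strictly positive $a\in\A$, replacing $(\psi,q,p^i,n^i)$ by $(a\psi,q/a,p^i/a,an^i)$ changes neither $\bc$ nor $\be$. Normalizing $\psi$ on each cell of $\Pi$ and applying (E) gives the upper bound $S-\kappa$.

A tangent vector annihilated by $d\bc$ and $d\be$ leaves $\sigma$, $y$, $\lambda$, $n^i/\psi$, and $\psi(q+p^i)$ stationary. It is therefore determined by $h=\dot\psi/\psi$, and $h\in\A(p^1-p^2,n^1)$. Conversely, every $h\in\A$ gives such a vector. By Lemma \ref{key}, $\bc$ has rank $S-\kappa$ along regular fibers wherever $(p^1-p^2,n^1)\in O$. This condition defines an open set with null complement. Lemma \ref{slice}.1 and the constant rank theorem complete the proof.
\end{proof}

\end{document}
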